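\documentclass[preprint]{elsarticle}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\OA}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Exactly Markov Agent States for Non-Markovian Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Q-learning with a finite agent state treats that state as a controlled Markov
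chain although it is not one, and existing theory bounds the resulting error.
We show that this error can be removed by design. Every finite partially
observed Markov decision process has finite-memory randomized agent dynamics
whose state is exactly a controlled Markov chain under every policy, and which
disturbs the interaction with probability at most $\eps$ at each time. The
number of states is polynomial in $1/\eps$. No mixing, observability or filter
stability is assumed. For almost every model with $d$ hidden states, an exactly
Markov agent state can also be built, with any prescribed confidence, from the
knowledge of $d$ alone. Given a lower bound on the transition probabilities,
$O(\eps^{-(d-1)})$ states then suffice, and this order is optimal. The main tool
is a stopping rule of finite mean that sees only the outputs of an unknown
hidden chain and stops it exactly in its stationary law.
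\end{abstract}

\end{frontmatter}

\section{Introduction}

In the framework of Dong, Van Roy and Zhou \cite{Dong}, an agent summarizes its
controls $\{U_n\}$ and observations $\{O_n\}$ by a finite agent state,
\begin{equation}
S_{n+1}=f(S_n,U_n,O_{n+1},\xi_{n+1}),\quad n\ge0, \label{plain}
\end{equation}
where $\{\xi_n\}$ is independent noise. A learning algorithm is then run as if
$\{S_n\}$ were a controlled Markov chain. Chandak, Shah, Borkar and Dodhia
\cite{CSBD} worked out the consequences for Q-learning. The limit is the
solution of an averaged model, which depends on the exploration policy, and the
finite-time bound acquires an additional error term. They call these effects
the \emph{curse of non-Markovianity}, and propose designing the agent state so
as to keep them small.

We ask whether the agent state can be designed so that they are absent. In a
partially observed Markov decision process (POMDP) the belief state is Markov,
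but it usually takes infinitely many values, and quantizing it destroys the
Markov property. It is therefore natural to expect that a finite agent state
must be either non-Markov or uninformative. We show that it can be finite,
exactly Markov, and almost fully informative for all time.

The starting point is that a learning algorithm needs the Markov property only
with respect to what it is shown. This is weaker than being an information
state \cite{AIS,SM}, where one conditions on all past observations. The
difference can be exploited by two ingredients that \cite{CSBD} introduces and
then sets aside: the noise in \eqref{plain}, and an internal memory of which the
agent state is only a function. We also allow the agent dynamics to probe the
environment on rare occasions. The results are as follows.

\begin{enumerate}
\item For almost every POMDP, no deterministic recursion that keeps track of the
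observations is Markov (Proposition \ref{prop:det}). Under a full rank
condition, the noise in \eqref{plain} is enough to remedy this (Theorem
\ref{thm:noise}).

\item \emph{Every} POMDP with $d<\infty$ hidden states has finite-memory dynamics
that is exactly Markov, disturbs each round with probability at most $\eps$, and
has $O((\eps^{-2}\log(1/\eps))^{d-1})$ states (Theorem \ref{thm:all}).
Q-learning on it is Q-learning on a finite Markov decision process (MDP), whose
optimal policy is $2\eps/(1-\gamma)^2$-optimal for the POMDP with discount
factor $\gamma$.

\item For almost every POMDP, the model need not be known. The hidden state can
be reset exactly to its stationary law, in bounded mean time, from the
observations alone (Theorem \ref{thm:reset}). This gives model-free exactly
Markov agent states (Theorem \ref{thm:free}). Given a lower bound on the
transition probabilities, they need only $O(\eps^{-(d-1)})$ values, and this
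order cannot be improved (Theorem \ref{thm:lower}).
\end{enumerate}

Earlier work accepts the failure of the Markov property and controls its
effect, through approximate information states \cite{AIS}, filter stability
\cite{KY1}, or ergodicity of the exploration \cite{CSBD,KY2}. This is also the
case in \cite{VBB}, where randomized agent dynamics is optimized. Belief grids
\cite{Lovejoy} and belief clipping \cite{BKQ} give finite MDPs that bound the
value of a POMDP, but these are not the law of a process computed from the
observations. For positive hidden Markov models, a rounded filter with
$O(\eps^{-(d-1)})$ states predicts to accuracy $\eps$ \cite{FM}; we obtain the
exact Markov property with the same order of displayed states. The closest idea
we know is the coupling of a known, rapidly forgetting process to its Markov
approximation \cite{BFG}, which uses the entire past. We adapt its error
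analysis in Section \ref{sec:free}.

Approximate resets for POMDPs were used in \cite{EKM}. Exact stationary stopping
for an unknown chain whose \emph{states are observed} is due to \cite{AGT,LW},
and exact coins from such a chain to \cite{Blum}. To handle hidden states we
combine central polynomials of matrix algebras \cite{Formanek,Razmyslov} with
successive approximation in the manner of Bernoulli factories \cite{KO,HNP}.

Section 2 sets up the problem and explains the role of noise. Section 3 treats
an arbitrary known POMDP. Section 4 treats unknown models and proves the lower
bound. Section 5 lists what remains open, and the appendix proves an
approximation lemma.

\section{Lifting the curse of non-Markovianity}

\subsection{The model and the learning algorithm}

The environment has hidden states $1,\dots,d$, and finite action and observation
spaces $\U$ and $\OA$, with $d,|\OA|\ge2$. A \emph{model} is a family
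$\theta=(M_{u,o})$ of nonnegative $d\times d$ matrices, where $M_{u,o}(x,y)$ is
the probability that action $u$ in state $x$ produces observation $o$ and next
state $y$. It is \emph{positive} if all these entries are. Laws are row vectors,
$\one$ is a column of ones, the initial law is $b_0$, and the Bayes update is
$\Phi(b,u,o)=bM_{u,o}/bM_{u,o}\one$.

To \emph{probe} is to apply a uniformly random action. For a letter $(u,o)$ put
$N_{(u,o)}=M_{u,o}/|\U|$. For a word $w$ of such letters let $N_w$ be the
corresponding product, with $N_\emptyset=I$. Thus $N_w(x,y)$ is the probability
that probing from $x$ produces $w$ and ends at $y$. Put $P=\sum_{|w|=1}N_w$.

The \emph{agent dynamics} sits between the environment and a \emph{learner}. It
has private memory and private noise, and it displays a state $S_n$ in a finite
set $\SA$. Round $n$ goes as follows.
\begin{itemize}
\item The learner chooses $U_n$ from $S^n=(S_0,\dots,S_n)$, $U^{n-1}$ and its
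own randomness. Any such rule is a \emph{policy}.
\item The action $U_n$ is applied, and the dynamics sees the observation
$O_{n+1}$.
\item The dynamics may \emph{pause} for $\tau_{n+1}\ge0$ probing steps. The
learner sees neither these steps nor their number.
\item The dynamics displays $S_{n+1}$. One component of $S_{n+1}$ is a
\emph{report} $\hat O_{n+1}\in\OA$.
\end{itemize}
Let $X_n$ be the hidden state when $S_n$ is displayed, and let
$\F_n=\sigma(S^n,U^n)$. In Section 4 we also allow an a.s.\ finite
initialization before $S_0$ is displayed. Dynamics of the form \eqref{plain},
with fixed $S_0$, no other memory and no pauses, is called \emph{plain}.

We call the dynamics \emph{exact} if there is a kernel $q$ such that
\begin{equation}
\PP(S_{n+1}=s'\mid\F_n)=q(s'\mid S_n,U_n)
\quad\text{for all $n$ and all policies.} \label{exact}
\end{equation}
For $0<\eps\le1/2$, we call it \emph{$\eps$-faithful} if
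\begin{equation}
\PP(\hat O_{n+1}\ne O_{n+1})+\E\tau_{n+1}\le\eps
\quad\text{for all $n$ and all policies.} \label{faithful}
\end{equation}
Either property is trivial by itself. So are both together over a bounded
horizon, where one can display the whole history. The problem is to have both
forever.

Fix a reward $r:\U\times\OA\to[0,1]$ and $\gamma\in(0,1)$. None of our
constructions depends on them. The learner runs
\begin{equation}
Q_{n+1}(s,u)=Q_n(s,u)+a(n)I\{S_n=s,U_n=u\}
\Big[r(U_n,\hat O_{n+1})+\gamma\max_{u'}Q_n(S_{n+1},u')-Q_n(s,u)\Big].
\label{Q}
\end{equation}
Under \eqref{exact}, this iteration has the same law as in the finite MDP with
kernel $q$, and so does any other algorithm. The iterates are adapted to
$\{\F_n\}$. If the decomposition of \cite[Section 2]{CSBD} is carried out in
this filtration, its non-Markov terms $\zeta$ and $\omega$ vanish identically.
In particular $Q_n$ converges a.s.\ to the optimal $Q$-function $Q^*$ of that
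MDP whenever the stepsizes satisfy the Robbins--Monro conditions along the
visits to each pair \cite{Tsitsiklis}. The same holds within any closed set of
states. The exploration may be nonstationary and may depend on $Q_n$, and the
limit does not depend on it.

Faithfulness makes this limit useful. Let $V^*(b)$ be the optimal discounted
value of the POMDP started from $b$.

\begin{proposition}\label{prop:value}
Let the dynamics be exact and $\eps$-faithful. Suppose that the learner follows
any policy before round $m$ and is greedy for $Q^*$ from round $m$ on. Let
$\beta_m$ be the law of $X_m$ given $(S^m,U^{m-1})$. Then the expected true
discounted return from that moment, with pauses counted as elapsed time, is at
least
\[
\E V^*(\beta_m)-\frac{2\eps}{(1-\gamma)^2}.
\]
\end{proposition}

\begin{proof}
Call $\E\sum_{n\ge0}\gamma^nr(U_{m+n},\hat O_{m+n+1})$ the reported return.
Rounds $m,\dots,m+n$ contain a pause or a wrong report with probability at most
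$(n+1)\eps$, and $\sum_n\gamma^n(n+1)\eps=\eps/(1-\gamma)^2$. So under any
policy the true and reported returns differ by at most this amount.

One option for the learner is to feed the reports to an optimal POMDP policy for
$\beta_m$. Couple this with an undisturbed run of that policy from $X_m$, so
that the two agree until the first pause or wrong report. The reported return is
then at least $\E V^*(\beta_m)-\eps/(1-\gamma)^2$. By \eqref{exact}, the greedy
policy maximizes the reported return.
\end{proof}

\subsection{The role of noise}

For the deterministic recursions studied in \cite{CSBD}, the curse cannot be
avoided.

\begin{proposition}\label{prop:det}
For Lebesgue almost every $(b_0,\theta)$, no deterministic plain dynamics is
both exact and $\eps$-faithful with $\eps$ below the smallest entry of $\theta$.
\end{proposition}

\begin{proof}
There are countably many such dynamics. Fix one that is exact on a set of
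positive measure, and use a constant action $u$. The Markov property says that
$\PP(\sigma s')\PP(\sigma')=\PP(\sigma's')\PP(\sigma)$ for all state paths
$\sigma,\sigma'$ with the same last state. These are polynomial identities in
$(b_0,\theta)$, so they hold for every $(b_0,\theta)$.

Take $b_0$ positive and $M_{u,o}=\mathrm{diag}(p_1(o),\dots,p_d(o))$, with
positive laws $p_x$. Given $X_0=x$, the agent state is a Markov chain with
kernel $q_x(s'\mid s)=p_x\{o:f(s,u,o)=s'\}$. These kernels have the same graph.
Let $s$ be reachable and recurrent in it. For each $x$, with positive
probability the empirical transition frequencies from $s$ converge to
$q_x(\cdot\mid s)$. Since the mixture is itself Markov,
$q_1(\cdot\mid s)=q_2(\cdot\mid s)$. As $p_1,p_2$ are arbitrary, $f(s,u,\cdot)$
is constant.

Under a positive model the agent state a.s.\ enters the set of such $s$ and
stays there. Each report is then fixed before the observation is made. Hence
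$\liminf_n\PP(\hat O_n\ne O_n)$ is at least the smallest entry of $\theta$.
\end{proof}

Noise changes the answer. Let $\G_m$ be the set of laws whose coordinates are
multiples of $1/m$. It has at most $(m+1)^{d-1}$ elements, and every law is a
convex combination of points of $\G_m$ within sup distance $1/m$ of it. The next
proof uses the splitting of posteriors of Aumann and Maschler \cite{AM}.

\begin{theorem}\label{thm:noise}
Suppose that for every action $u$ and law $b$ the vectors $bM_{u,o}$,
$o\in\OA$, span $\R^d$. Then there is an exact, $\eps$-faithful plain dynamics
with $O(\eps^{-(d-1)})$ states. Moreover, the law of $X_n$ given $\F_n$ is a
function of $S_n$.
\end{theorem}

The hypothesis holds, for example, for positive transition matrices and an
emission matrix of rank $d$.

\begin{proof}
The states are pairs $(b,\hat o)$ with $b\in\G_m\cup\{b_0\}$. Fix $b$ and $u$,
and put $x_o=bM_{u,o}$. There are linear functionals $\alpha_o$ with
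$y=\sum_o\alpha_o(y)x_o$ and $|\alpha_o(y)|\le C\|y\|_\infty$ for all
$y\in\R^d$. By compactness, $C$ can be chosen independently of $b$ and $u$. Take
$m=\lceil C|\OA|/\eps\rceil$.

Let $k(\hat o\mid o)=(1-\eps)I\{\hat o=o\}+\eps/|\OA|$. Write
$\sum_ok(\hat o\mid o)x_o=c_{\hat o}\beta_{\hat o}$, where $0<c_{\hat o}\le1$
and $\beta_{\hat o}$ is a law. Write $\beta_{\hat o}=\sum_gt_{\hat o,g}\,g$ as a
convex combination of grid points within $1/m$ of it. On observing $o$, move to
$(g,\hat o)$ with probability
\begin{equation}
t_{\hat o,g}\big[k(\hat o\mid o)+c_{\hat o}\,\alpha_o(g-\beta_{\hat o})\big].
\label{split}
\end{equation}
This is nonnegative by the choice of $m$. Its sum over $g$ is
$k(\hat o\mid o)$, so it defines a kernel, and \eqref{faithful} holds.
Multiplying \eqref{split} by $x_o$ and summing over $o$ gives
$t_{\hat o,g}c_{\hat o}\,g$. So if $X_n$ has conditional law $b$, the next state
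is $(g,\hat o)$ with probability $t_{\hat o,g}c_{\hat o}$, and $X_{n+1}$ then
has conditional law $g$. Induction on $n$ finishes the proof.
\end{proof}

\section{Exact agent states for every finite POMDP}

In general one observation carries too little information to steer the posterior
onto a grid. The environment may also have transient states, periodic classes,
or features that are never forgotten. Private memory and pauses handle all of
these.

\begin{theorem}\label{thm:all}
For every $(b_0,\theta)$ and every $\eps$ there is an exact, $\eps$-faithful
dynamics with finite private memory and
\[
|\SA|\le C(\theta)\big(\eps^{-2}\log(1/\eps)\big)^{d-1}.
\]
Its pauses have length $O(\log(1/\eps))$.
\end{theorem}

The dynamics will report the observations of a \emph{source}, which is either
the real environment or a private simulator of the same model. Rare unannounced
switches to the simulator keep the learner's posterior on a grid. The difficulty
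is to return to the real environment without leaving any statistical trace. We
begin with this step.

Let $V$ be the span of all the columns $N_w\one$. It contains $\one$ and is
invariant under every $N_w$. Let $V_k$ be the span of those with $|w|=k$. Then
$V_k\subset V_{k+1}=\sum_{|w|=1}N_wV_k$, where the inclusion follows from
$P\one=\one$. Hence $V=V_\ell$ for $\ell=d!$. Write $b\equiv b'$ if
$(b-b')V=0$. Equivalent laws give the same law for the next observation under
every action, and they have equivalent Bayes updates.

By a \emph{class} we mean a recurrent class of $P^\ell$. Classes are aperiodic,
and each is closed under any $\ell$ consecutive actions. Two classes have the
same \emph{type} if their stationary laws are equivalent. Let $\pi_j$ be the
stationary law of one class of type $j$.

There are $C<\infty$ and $\rho<1$ with the following property. For each multiple
$k$ of $2\ell$ there is a test $T$ on words of length $k$ such that, from any
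initial state,
\begin{equation}
\PP\big(\text{$k$ probing steps end in a class of type }T(w)\big)\ge1-C\rho^k,
\label{test}
\end{equation}
where $w$ is the word observed. Indeed, a class is reached within $k/2$ steps
except with exponentially small probability. Cut the second half of $w$ into
blocks of length $\ell$. By the large deviation bound for finite Markov chains,
the block frequencies concentrate exponentially fast at
$(\pi_jN_v\one)_{|v|=\ell}$, where $j$ is the type reached. These vectors are
distinct for distinct types because $V=V_\ell$. Let $T$ select the nearest one.

\begin{lemma}\label{lem:virtual}
Let $0<\eta\le1/2$ and $\bar\pi_j=(1-\eta)\pi_j+\eta\one^\top/d$. There is a
multiple $k=O(\log(1/\eta))$ of $2\ell$, with $C\rho^k\le\eta$, such that for
each type $j$ the following holds. After $2k$ probing steps one can choose a
source whose hidden state has a law equivalent to $\bar\pi_j$, whatever the
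initial real state $x$. If $x$ lies in a class of type $j$, the real environment
is chosen with probability at least $1-2\eta$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $V$, and put
\[
D=(1-\eta)\sum_{|w|=k,\ T(w)=j}N_wP^k,\qquad R=D(I-\one\pi_j)\Pi .
\]
If $y$ lies in a class of type $j$, row $y$ of $(P^k-\one\pi_j)\Pi$ is
exponentially small in $k$. Together with \eqref{test}, this shows that $R$ is
exponentially small. Also $R\one=0$, and the columns of $R$ lie in $V$. Fix row
vectors $\phi_v$, $|v|=\ell$, with $h=\sum_vN_v\one\,\phi_vh$ for all $h\in V$.
Then $R=\sum_vN_v\one\,\phi_vR$. Choose $k=O(\log(1/\eta))$ so that
$C\rho^k\le\eta$ and every $\|\phi_vR\|_\infty\le\eta/d$.

Probe for $2k$ steps. Let $w$ be the first $k$ letters, $v$ the first $\ell$
letters, and $\alpha=(1-\eta)I\{T(w)=j\}$. Choose the real environment with
probability $\alpha$, and the simulator in state $y$ with probability $\nu(y)$,
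where
\[
\nu=\bar\pi_j-\alpha\pi_j-\phi_vR .
\]
This vector is nonnegative and has mass $1-\alpha$. The law of the hidden state
of the source is row $x$ of
\[
D+\one\bar\pi_j-D\one\pi_j-R .
\]
Multiplying on the right by $\Pi$ gives $\one\bar\pi_j\Pi$, which is the first
claim. The second follows from \eqref{test}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Take $\eta=\eps/6$ and $k$ as in Lemma \ref{lem:virtual}, and put
\[
\lambda=\frac{\eps}{18k},\qquad \delta=\frac{\eps\lambda}{6\ell},\qquad
m=\lceil d/\delta\rceil .
\]
The displayed state is $(b,\hat o,n\bmod\ell,j)$. Here $b$ is $b_0$, a point of
$\G_m$, or one of the laws $\bar\pi_i$, and $j$ is a type or a blank. This gives
the bound on $|\SA|$. Initially $b=b_0$, $j$ is blank, and the source is the
real environment. Round $n$ has three steps.
\begin{enumerate}
\item Apply $U_n$ to the real environment, and also to the simulator if it is
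the source. Report the observation $\hat o$ of the source, and let
$b'=\Phi(b,U_n,\hat o)$.
\item By a fixed rule choose $g\in\G_m$ with $g\ge(1-\delta)b'$. This is
possible by rounding upwards, since $d/m\le\delta$. With probability $\delta$,
privately replace the source by the simulator, in a state drawn from
$(g-(1-\delta)b')/\delta$. In either case set $b=g$.
\item If $\ell$ divides $n+1$, then with probability $\lambda$
\emph{resynchronize} as follows. If $j$ is blank, probe the source for $k$ steps
and set $j$ permanently to the result of the test $T$. Then choose a new source
by Lemma \ref{lem:virtual} for type $j$, and set $b=\bar\pi_j$.
\end{enumerate}
This uses finite memory.

We claim that, given $\F_n$, the hidden state of the source has a law equivalent
to the displayed $b$. If this holds at time $n$, the report equals $\hat o$ with
probability $bM_{U_n,\hat o}\one$, and the posterior is equivalent to $b'$. Step
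2 turns it into a law equivalent to $g$. In step 3, a blank is replaced by $j$
with probability $g\sum_{T(w)=j}N_w\one$. The new source then has a law
equivalent to $\bar\pi_j$ conditionally on the entire past, because Lemma
\ref{lem:virtual} holds for every real state. This proves the claim by
induction. All the probabilities just computed depend only on $(S_n,U_n)$, so
the dynamics is exact.

A report can be wrong only when the source is the simulator. For this to be so
in round $n$, one of three events must occur.
\begin{itemize}
\item Step 2 has replaced the source since the last resynchronization, or since
time $0$ if there has been none. The mean number of rounds involved is at most
$\ell/\lambda$, so the probability is at most $\delta\ell/\lambda$.
\item After the first test, the real state is not in a class of type $j$. By the
same estimate and \eqref{test}, the probability is at most
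$\delta\ell/\lambda+\eta$.
\item The first test was right, but the last resynchronization chose the
simulator. Resynchronizations start at multiples of $\ell$ on the clock of the
environment, so the real state was still in a class of type $j$. The probability
is at most $2\eta$.
\end{itemize}
These bounds hold under every policy. Finally $\E\tau_{n+1}\le3k\lambda$, and
$2\delta\ell/\lambda+3\eta+3k\lambda=\eps$.
\end{proof}

\section{A model-free scheme}

The cancellations above use the exact value of $\theta$, and an estimate of
$\theta$ would make them only approximate. We now obtain exactness when $\theta$
is unknown.

Call $\theta$ \emph{regular} if $P$ is irreducible and aperiodic and the
matrices $N_w$ span all $d\times d$ matrices. Words of length at most $d^2$ then
suffice. Let $\pi$ be the stationary law of $P$. Almost every model is regular.
Indeed, failure to span is an algebraic condition, and it does not hold
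identically. For an example, let $M_{u,o}=\Delta_oP$, with $P$ positive and
invertible, each $\Delta_o$ diagonal, and one $\Delta_o$ having distinct
entries. The algebra generated contains $P^{-1}$, hence all diagonal matrices,
hence all matrices.

\subsection{Exact resets}

A \emph{reset} for $\theta$ is a randomized stopping time $\tau$ for the
sequence of probing actions and observations such that, from every initial
state, the hidden state at time $\tau$ has law exactly $\pi$.

\begin{theorem}\label{thm:reset}
(a) For every compact set $\Theta$ of regular models there is a single stopping
time that is a reset for all $\theta\in\Theta$. Its mean $\bar\tau$ is finite
and does not depend on $\theta\in\Theta$ or on the initial state.

(b) Given only $d,\U,\OA$ and $\delta>0$, there is a calibration procedure that
ends a.s.\ for every regular $\theta$, and outputs a stopping time and a number
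$\bar\tau$. With probability at least $1-\delta$, the output is a reset for
$\theta$ with mean $\bar\tau$.
\end{theorem}

The confidence parameter in (b) is spent only once. A single trajectory can
thereafter supply infinitely many exactly independent episodes, at constant mean
cost each.

To reset the chain we need information about $\theta$, but the data carrying
this information are correlated with the hidden state. The next two lemmas
remove that correlation. Call a real function $c(\theta)$ \emph{central} if
there are finitely many constants $\mu_v$ with
\begin{equation}
c(\theta)I=\sum_v\mu_vN_v\quad\text{for every model }\theta. \label{central}
\end{equation}
Central functions form an algebra. The first lemma is a form of Razmyslov's
construction \cite{Razmyslov}, and we include its short proof.

\begin{lemma}\label{lem:central}
There is a central function $z$, positive on regular models, such that
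$z\tr N_w$ is central for every word $w$.
\end{lemma}

\begin{proof}
Let $k=d^2$. For $d\times d$ matrices $A_i,Y_i$ put
\[
h=\sum_{\sigma}\sgn(\sigma)\,
\tr\big(A_{\sigma(1)}Y_1\cdots A_{\sigma(k)}Y_k\big),
\]
the sum being over permutations. If $A_i=E_{a_ib_i}$ lists the matrix units and
$Y_i=E_{b_ia_{i+1}}$ cyclically, only the identity contributes and $h=1$. So $h$
is not the zero polynomial.

By cyclicity of the trace, $h=\tr(A_iD_i)$, where $D_i$ is a noncommutative
polynomial in the other matrices. Since $h$ is alternating in the $A$'s,
$\tr(A_jD_i)=0$ for $j\ne i$. When $h\ne0$, the matrices $A_i$ therefore form a
basis whose dual basis for the trace form is $D_i/h$. For any matrix $Z$, the
sum $\sum_iA_iZD_i/h$ does not depend on the pair of dual bases, and for the
matrix units it equals $(\tr Z)I$. Hence
\[
\sum_iA_iZD_i=h\,(\tr Z)\,I,
\]
and by continuity this also holds when $h=0$.

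Substitute matrices $N_v$ with $|v|\le d^2$ for the $A_i$ and $Y_i$, and $N_w$
for $Z$. This shows that $h\tr N_w$ is central, and hence so is $h$. For a
regular model some substitution gives $h\neq0$, by multilinearity. Let $z$ be
the sum of $h^2$ over all the substitutions.
\end{proof}

Put $G=\sum_{n\ge0}2^{-n-1}P^n=(2I-P)^{-1}$.

\begin{lemma}\label{lem:coin}
For each central $c$ there are a constant $C$ and a probing procedure of mean
length one, neither depending on $\theta$, with the following property. It
outputs heads or tails, and with $p=(1+c(\theta)/C)/2$,
\[
\PP_x(\text{heads, end at }y)=p\,G(x,y),\qquad
\PP_x(\text{tails, end at }y)=(1-p)\,G(x,y).
\]
\end{lemma}

\begin{proof}
With $\mu_v$ as in \eqref{central}, let $\psi(w)$ be the sum of $2^{|v|}\mu_v$
over the prefixes $v$ of $w$. Then $|\psi|$ is bounded by a constant $C>0$, and
$cG=\sum_w2^{-|w|-1}\psi(w)N_w$. Draw $n$ with probability $2^{-n-1}$, probe for
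$n$ steps to obtain $w$, and output heads with probability $(1+\psi(w)/C)/2$.
\end{proof}

We call this procedure a \emph{coin}. The outcomes of $t$ successive tosses are
independent of each other and of the initial and final hidden states, and the
tosses move the hidden state by $G^t$.

\begin{proof}[Proof of Theorem \ref{thm:reset}]
\emph{Step 1: coordinates that the coins can measure.}
Let $\mathcal R$ consist of the functions $c/c'$ on regular models, where $c,c'$
are central and $c'$ vanishes at no regular model. This is an algebra, closed
under division by its nowhere vanishing members. Let $\mathcal M$ be the algebra
of finite sums $\sum_wf_wN_w$ with $f_w\in\mathcal R$. By Lemma
\ref{lem:central}, the trace maps $\mathcal M$ into $\mathcal R$. Newton's
identities and the Cayley--Hamilton theorem then give $\det Y\in\mathcal R$ and
$\adj Y\in\mathcal M$ for $Y\in\mathcal M$. So $\mathcal M$ contains
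\[
G,\qquad \one\pi=\frac{\adj(I-P)}{\tr\adj(I-P)},\qquad H=G-\one\pi .
\]
Note that $G^t=\one\pi+H^t$ for $t\ge1$, and that $H^t\to0$.

Let $i=(w,v)$ range over pairs of words of length $d^2$. Put
$B_i=N_w\one\pi N_v$ and $\Sigma x=\sum_ix_iB_i$. Then $\Sigma\one=\one\pi$. By
regularity, and since $P\one=\one$ and $\pi P=\pi$, the columns $N_w\one$ span
$\R^d$, and so do the rows $\pi N_v$. Thus $\Sigma$ maps onto the $d\times d$
matrices.

The symmetric matrix $J=(\tr B_iB_{i'})_{i,i'}$ has the same kernel as $\Sigma$,
so its rank is $d^2$. Its characteristic polynomial is a power of $t$ times a
polynomial $\chi(t)$ of degree $d^2$, with coefficients in $\mathcal R$ and
$\chi(0)\ne0$. Put $\varphi(t)=(\chi(0)-\chi(t))/(t\chi(0))$. Then
$\varphi(J)J$ is the orthogonal projection onto $(\ker J)^\perp$. Consequently
\[
\Lambda Y=\varphi(J)\,(\tr B_iY)_i\qquad\text{satisfies}\qquad
\Sigma\Lambda Y=Y .
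\]
Define matrices $\mathbf H,\mathbf T_i$ and a vector $\mathbf e$ by
\[
\mathbf Hx=\Lambda(H\,\Sigma x),\qquad
\mathbf T_ix=\Lambda\big(N_w(\Sigma x)N_v\big),\qquad \mathbf e=\Lambda I .
\]
Their entries lie in $\mathcal R$. Since $\mathbf H^tx=\Lambda(H^t\Sigma x)$,
the spectral radius of $\mathbf H$ is less than one. Let $K_t$ be the matrix
whose $i$th column is $\mathbf T_i\mathbf H^t\mathbf e$. The map $\Sigma$ sends
this column to $N_wH^tN_v$. Therefore, for $t\geq1$,
\begin{equation}
\sum_{i=(w,v)}x_i\,N_wG^tN_v=\Sigma(I+K_t)x . \label{coords}
\end{equation}

\emph{Step 2: smooth extension.}
Finitely many central functions, say $m$, occur as numerators and denominators
in $\mathbf H,\mathbf T_i,\mathbf e$. Let $p(\theta)\in[0,1]^m$ be the vector of
biases of their coins. Then $\mathbf H,\mathbf T_i,\mathbf e$ are fixed rational
functions of $p$. Let $\Omega\subset\R^m$ be the open set on which the
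denominators are nonzero and $\mathbf H$ has spectral radius less than one. It
depends only on $d,\U,\OA$, and it contains $p(\theta)$ for every regular
$\theta$.

Fix a compact set $\mathcal K\subset\Omega$. By compactness there is $s\ge m$
with $\|\mathbf H^s\|\le1/4$ on $\mathcal K$, in operator norm. Multiply
$\mathbf H^s,\mathbf T_i,\mathbf e$ by a smooth cutoff with values in $[0,1]$,
equal to one on $\mathcal K$ and compactly supported in
$\Omega\cap\{\|\mathbf H^s\|<1/2\}$. Using these in the definition of $K_{st}$
gives a smooth function $K^{(t)}$ on $[0,1]^m$ that agrees with $K_{st}$ on
$\mathcal K$. By the Leibniz rule, $K^{(t)}$ and its derivatives up to order
four are $O(t^42^{-t})$.

For a function $F$ on $[0,1]^m$, let $\B_tF(p)=\E F(\bar p)$, where $\bar p$ is
the vector of frequencies of heads in $t$ tosses of each of $m$ independent
coins with biases $p$. Put $\lambda_j=19\cdot20^{-j-1}$ for $j\geq0$. Lemma
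\ref{lem:bern} in the appendix gives integers $t_j=10^jt_0$ and vector-valued
functions $\alpha_j=(\alpha_{j,i})_i$, with entries in $[1/4,3/4]$, such that
\begin{equation}
\sum_{j\ge0}\lambda_j\big(I+K^{(t_j)}\big)\B_{t_j}\alpha_j=\tfrac12\one
\quad\text{on }[0,1]^m. \label{key}
\end{equation}

\emph{Step 3: the stopping rule.}
An \emph{attempt} goes as follows. Draw $j$ with probability $\lambda_j$. Probe
for $d^2$ steps to obtain $w$. Toss each of the $m$ coins $t_j$ times to obtain
$\bar p$, and make $(s-m)t_j$ further tosses, whose outcomes are ignored. Probe
for $d^2$ steps to obtain $v$. Accept with probability
$\alpha_{j,(w,v)}(\bar p)$. Attempts are repeated until one is accepted, which
happens a.s.\ under any model.

Let $\theta$ be regular with $p(\theta)\in\mathcal K$. By Lemma \ref{lem:coin},
the probability that an attempt from $x$ is accepted and ends at $y$ is the
$(x,y)$ entry of
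\[
\sum_j\lambda_j\sum_{i=(w,v)}(\B_{t_j}\alpha_{j,i})(p(\theta))\,N_wG^{st_j}N_v
=\Sigma\big(\tfrac12\one\big)=\tfrac12\one\pi ,
\]
where we used \eqref{coords} and \eqref{key}. So from any state an attempt is
accepted with probability $1/2$, and on acceptance the hidden state has law
$\pi$. The rule is therefore a reset, with mean
\[
\bar\tau=2\Big(2d^2+s\sum_j\lambda_jt_j\Big)<\infty .
\]
Taking $\mathcal K=p(\Theta)$ proves (a).

For (b), toss the $m$ coins repeatedly. After $n$ tosses of each, form the
closed box of half-width $(\log(4mn^2/\delta)/2n)^{1/2}$ around the observed
frequencies. Stop when the box is contained in $\Omega$, and use it as
$\mathcal K$. This happens a.s., because the boxes shrink to
$p(\theta)\in\Omega$. By Hoeffding's inequality and a union bound, with
probability at least $1-\delta$ all the boxes contain $p(\theta)$.
\end{proof}

\begin{remark}
Two features of the theorem are unavoidable. First, no single rule is a reset
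for all regular models. A rule stops with positive probability after some word.
For models near $M_{u,o}=I/|\OA|$, it therefore stops in its initial state $x$
with probability bounded below, whereas $\pi(x)$ can be arbitrarily small there.

Second, the duration must stay private. The matrix of the event $\{\tau=n\}$ is
a nonnegative combination of the $N_w$ with $|w|=n$. If it had rank one on an
open set of models, it would have rank at most one for all models. But it has
rank $d$ when the $M_{u,o}$ are diagonal with positive diagonal entries.
\end{remark}

\subsection{The agent dynamics}\label{sec:free}

\begin{theorem}\label{thm:free}
Let $\theta$ be regular and unknown, and let $d,\eps,\delta$ be given.

(a) There is an a.s.\ finite calibration that, with probability at least
$1-\delta$, outputs an exact, $\eps$-faithful dynamics whose reports are always
correct.

(b) Suppose also that a lower bound $\kappa>0$ on the entries of $\theta$ is
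given. If wrong reports are allowed, as in \eqref{faithful}, the same can be
achieved with $|\SA|\le C(d,\kappa)\,|\OA|\,\eps^{-(d-1)}$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:reset}(b) with $\delta/2$, and suppose that it succeeds.

(a) Run episodes of $L\ge\bar\tau/\eps$ rounds, pausing for a reset after each.
Display the last observation and the word $w$ of the current episode, so that
$|w|<L$. Initialize by a reset, followed by a uniformly random number, from $0$
to $L-1$, of rounds with a fixed action. Given $\F_n$, the hidden state has law
$\pi N_w/\pi N_w\one$. Under action $u$ the next observation thus has law
\[
p_{w,u}(o)=\pi N_wM_{u,o}\one/\pi N_w\one ,
\]
and the dynamics is exact. The position of round $n$ in its episode is uniform,
so $\E\tau_{n+1}=\bar\tau/L\le\eps$.

(b) \emph{The target MDP.} Let $\eta$ be a small multiple of $\eps$, to be fixed
in terms of $\kappa$, and let $L=\lceil\bar\tau/\eta\rceil\ge1/\eta$. Call a
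pair $(w,u)$ with $|w|<L$ a \emph{node}. Resets provide independent samples from
each $p_{w,u}$. Use them to estimate all these laws to within $\eta/2$ in total
variation, with failure probability at most $\delta/2$. Choose a model
$\hat\theta$ with entries at least $\kappa$ whose corresponding laws
$\hat p_{w,u}$ are within $\eta/2$ of the estimates, or any such model if none
fits. When the estimation succeeds, $\theta$ itself fits, and so
$d_{TV}(\hat p_{w,u},p_{w,u})\le\eta$ at every node.

Consider the laws with all coordinates at least $\kappa$, under the Hilbert
metric
\[
d_H(b,b')=\log\max_{x,y}\frac{b(x)b'(y)}{b'(x)b(y)}\ \ge\ d_{TV}(b,b').
\]
This set has diameter at most $D=2\log(1/\kappa)$, and it has an $\eta$-net of
size at most $C(d,\kappa)\eta^{-(d-1)}$. It contains the stationary law
$\hat\pi$ of $\hat\theta$ and all values of the Bayes update $\hat\Phi$ of
$\hat\theta$. By Birkhoff's theorem \cite{Birkhoff}, each map
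$\hat\Phi(\cdot,u,o)$ contracts $d_H$ by a factor $\rho=\rho(\kappa)<1$.

The target MDP has states $(b,\hat o)$ with $b$ in the net. Under action $u$ it
draws the next report $\hat o$ with probability
$\hat p(\hat o\mid b,u)=b\hat M_{u,\hat o}\one$, and replaces $b$ by a nearest
net point to $\hat\Phi(b,u,\hat o)$.

\emph{The dynamics.} Run the scheme of (a) privately, on the true observations.
For each node keep an urn of $k$ independent samples from $p_{w,u}$, filled at
initialization. When a round takes place at node $(w,u)$, do the following.
\begin{enumerate}
\item Add the true observation $O$ to the urn, and let $\mu_{w,u}$ be the
empirical law of its $k+1$ balls.
\item Draw the report from its conditional law given $O$, under a maximal
coupling of $\mu_{w,u}$ and $\hat p(\cdot\mid b,u)$.
\item Discard a uniformly chosen ball, and update the displayed state as in the
target MDP.
\end{enumerate}
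The displayed state starts at a fixed value and is not changed by resets. This
use of exchangeability is borrowed from conformal prediction \cite{VGS}.

\emph{Exactness.} Condition on the number of initial rounds. Suppose that at the
start of an episode the urns hold independent samples, independent of the
displayed past. Because of the reset, the episode can be generated from one
fresh sample $O_{w,u}\sim p_{w,u}$ for each node, used only if that node is
visited. Add these samples to all the urns, and condition on the resulting
multisets. By exchangeability, the $O_{w,u}$ are now independent with laws
$\mu_{w,u}$. No node is visited twice in an episode. Hence each report has law
exactly $\hat p(\cdot\mid b,u)$, given the displayed past and the earlier
observations of the episode. The displayed process thus follows the target MDP
and is independent of the enlarged urns.

Given the enlarged urns and the whole episode, each urn at the end of the
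episode is its enlarged urn less an independent uniformly chosen ball. At an
unvisited node that ball is the unused $O_{w,u}$. So the urns again hold
independent samples, independent of the displayed past. Exactness follows by
induction.

\emph{Faithfulness.} Choose $k$ so that in any given episode, with probability
at least $1-\eta$, all $\mu_{w,u}$ are within $\eta$ of $p_{w,u}$. Condition on
such enlarged urns. Let $Z$ be the number of rounds since the last wrong report
of the episode, or since its start if there has been none. By contraction, the
displayed $b$ is within $D\rho^Z+\eta/(1-\rho)$ of the $\hat\theta$-filter of
the true word $w$, started from $\hat\pi$. Also, $p_{w,u}$ and
$\hat p(\cdot\mid b,u)$ give every observation probability at least $\kappa$. So
the conditional probability of a wrong report is at most $h(Z)+C_1\eta$, where
\[
h(z)=\min\{1-\kappa,D\rho^z\},\qquad C_1=2+(1-\rho)^{-1}.
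\]
We require $C_1\eta\le\kappa$.

Let $Z'$ be the chain, started at $0$, that returns from $z$ to $0$ with
probability $h(z)+C_1\eta$ and otherwise moves to $z+1$. Since $h$ is
nonincreasing, we can couple so that $Z'\le Z$ and every wrong report is a
return of $Z'$. Attribute each return to one of the two terms $h(z)$ and
$C_1\eta$. An excursion from $0$ ends in a return of the first kind with
probability at most $1-c$, where $c=\prod_{z\ge0}(1-h(z))>0$. The mean number
$R$ of returns in $L$ steps therefore satisfies
\[
R\le(1-c)(1+R)+C_1\eta L,\qquad\text{so}\qquad R\le(1+C_1\eta L)/c .
\]
The position of round $n$ in its episode is uniform, and the law of $Z'$ does
not depend on the policy. Hence
\[
\PP(\hat O_{n+1}\ne O_{n+1})+\E\tau_{n+1}
\le\eta+\frac RL+\frac{\bar\tau}L\le\Big(2+\frac{1+C_1}{c}\Big)\eta .
\]
The constant depends only on $\kappa$. Choose $\eta$ so that the right side is
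at most $\eps$.
\end{proof}

\begin{remark}
In (a) the learner sees true data, and its MDP has the true transition
probabilities, but the number of states is exponential in $1/\eps$. In (b) the
kernel is fixed by the calibration, so Q-learning solves a calibrated MDP that
stays coupled to the real environment forever.
\end{remark}

\subsection{The number of states}

\begin{theorem}\label{thm:lower}
For each $d\ge2$ there is a positive regular model for which every exact,
$\eps$-faithful dynamics has at least $c(d)\,\eps^{-(d-1)}$ states, with
$c(d)>0$. This holds even if the model is known and private memory is unlimited.
\end{theorem}

\begin{proof}
Let $\U=\{0,\dots,d\}$ and $\OA=\{1,\dots,d\}$. Let
$W=\frac12I+\frac1{2d}\one\one^\top$, an invertible stochastic matrix with rows
$c_1,\dots,c_d$. Put
\[
M_{0,o}(x,y)=\frac{W(x,o)}d,\qquad
M_{u,o}=\frac1d\Big[\Big(1-\frac1d\Big)I+\frac1d\one c_u\Big]\quad(u\ge1).
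\]
The model is positive. It is regular because the matrices $M_{0,o}\one c_u$ span
all matrices. Under an action $u\ge1$ the observation is uninformative, and the
belief moves from $b$ to $(1-1/d)b+c_u/d$.

Let $b$ lie in the simplex $\Delta$ with vertices $c_1,\dots,c_d$. One of its
barycentric coordinates is at least $1/d$, so $b=(1-1/d)b'+c_u/d$ for some $u$
and some $b'\in\Delta$. Iterating gives actions $v_1,v_2,\dots$ such that
applying $v_j,\dots,v_1$ brings any belief within $(1-1/d)^j$ of $b$ in total
variation.

Let the learner play $v_n,\dots,v_1$ and then $0$. Let $\beta$ be the law of
$X_n$ given everything that the dynamics has seen or drawn. If the last pause
was followed by $j$ rounds, then $d_{TV}(\beta,b)\le(1-1/d)^j$. Each round has a
pause with probability at most $\eps$, so
\[
\E\,d_{TV}(\beta,b)\le d\eps+(1-1/d)^n .
\]
Let $q_s$ be the law of the next report under $q(\cdot\mid s,0)$. Given $\F_n$,
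the report $\hat O_{n+1}$ has law $q_{S_n}$, and $O_{n+1}$ has law
$\E[\beta\mid\F_n]W$. By \eqref{faithful},
\[
\min_sd_{TV}(q_s,bW)\le\E\,d_{TV}(q_{S_n},bW)\le(d+1)\eps+(1-1/d)^n .
\]
Let $n\to\infty$. The balls of radius $(d+1)\eps$ around the $q_s$ cover the
$(d-1)$-dimensional simplex $\Delta W$, and comparing volumes gives the bound.
\end{proof}

In this example the approximate sufficiency required in
\cite[Theorem 3]{CSBD} also forces an $\eps$-cover of $\Delta W$. So in the
worst case over positive regular models, exactness needs the same order of agent
states as approximation.

\section{Future Directions}

\subsection{Size and efficiency}

For arbitrary POMDPs, the best exponent of $1/\eps$ lies between $d-1$ and
$2(d-1)$, and we do not know its value. The results of Section 4 bound the state
space of the learner and the time lost to pauses. They give no useful bound on
the calibration time or on computation, and the reset uses unbounded private
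memory. An efficient version would be of practical interest.

\subsection{More general environments}

Our proofs use finitely many hidden states, whereas \cite{CSBD} allows any
continuous dependence on the infinite past. It remains to characterize the
environments in that class that admit exact, faithful dynamics. Also, probing
can have irreversible effects. Proposition \ref{prop:value} measures performance
from the situation reached at time $m$, and it makes no claim about long-run
average reward in such environments.

\appendix
\section{The acceptance probabilities}

For a function on $[0,1]^m$ with values in vectors or square matrices of a fixed
size, let $\|\cdot\|_k$ be the largest supremum norm of an entry or of one of
its partial derivatives of order at most $k$.

\begin{lemma}\label{lem:bern}
Let $K^{(t)}$ be smooth with $\|K^{(t)}\|_4=O(t^42^{-t})$. Let
$\lambda_j=19\cdot20^{-j-1}$ and $t_j=10^jt_0$. If $t_0$ is large enough, there
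are functions $\alpha_j$ with entries in $[1/4,3/4]$ that satisfy \eqref{key}.
\end{lemma}

\begin{proof}
The operator $\B_t$ is the Bernstein operator. For a multi-index $\nu$ with
$|\nu|\le4\le t$, the usual formula for its derivatives reads
\[
\partial^\nu\B_tF(p)=c_{t,\nu}\,\E\,\partial^\nu F(Y),\qquad
c_{t,\nu}=\prod_{i}\frac{t(t-1)\cdots(t-\nu_i+1)}{t^{\nu_i}} .
\]
Here the $Y_i$ are independent, and $tY_i$ is the sum of a binomial
$(t-\nu_i,p_i)$ variable and $\nu_i$ independent uniform variables on $[0,1]$.
The quantities $1-c_{t,\nu}$, $|\E Y-p|$ and $\E|Y-p|^2$ are all $O(1/t)$,
uniformly in $p$. With Taylor's theorem this gives
\begin{equation}
\|\B_tF\|_k\le\|F\|_k\quad(k\le4),\qquad
\|(I-\B_t)F\|_k\le\frac Ct\|F\|_{k+2}\quad(k\le2). \label{bern}
\end{equation}

Define $F_0=-\sum_j\lambda_jK^{(t_j)}\one$, and recursively
\[
\psi_j=(2I-\B_{t_j})F_j,\qquad
F_{j+1}=F_j-\big(I+K^{(t_j)}\big)\B_{t_j}\psi_j .
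\]
Then $F_{j+1}=(I-\B_{t_j})^2F_j-K^{(t_j)}\B_{t_j}\psi_j$. For large $t_0$,
\eqref{bern} and the Leibniz rule give
\[
\|F_{j+1}\|_4\le\big(4+C\|K^{(t_j)}\|_4\big)\|F_j\|_4\le5\|F_j\|_4,
\]
and therefore
\[
\|F_{j+1}\|_0\le Ct_j^{-2}\|F_j\|_4\le Ct_0^{-2}\,20^{-j}\|F_0\|_4 .
\]
The constants do not depend on $j$ or $t_0$, and $\|F_0\|_4\to0$ as
$t_0\to\infty$. So for large $t_0$ we have
$\|\psi_j\|_0\le3\|F_j\|_0\le\lambda_j/2$ for all $j$. Since $F_j\to0$
uniformly, summing the recursion gives
\[
\sum_j\big(I+K^{(t_j)}\big)\B_{t_j}\psi_j=F_0 .
\]
Put $\alpha_j=\frac12(\one+\psi_j/\lambda_j)$. Its entries lie in $[1/4,3/4]$,
and the left side of \eqref{key} equals
\[
\tfrac12\Big(\one+\sum_j\lambda_jK^{(t_j)}\one+F_0\Big)=\tfrac12\one .\qedhere
\]
\end{proof}

\end{document}
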